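# A SIMPLE CONVERGENCE PROOF FOR THE PROXIMAL POINT ALGORITHM ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

Ferreira and Oliveira studied the proximal point algorithm for a real valued convex function on a Hadamard manifold. They proved that it is well defined and that, when the reciprocals of the parameters have infinite sum, the values tend to the infimum and the iterates tend to a minimizer if there is one. We prove their theorem without subgradients, triangle comparison or the usual three-point inequality. Convergence follows by comparing each new iterate with two explicit points. The same comparisons show that, under the same condition on the parameters, the values tend to the infimum on every complete Riemannian manifold, and that the iterates tend to a minimizer there whenever they have a cluster point.

*Keywords:* Proximal point; Convex function; Hadamard manifold

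*Mathematics Subject Classifications 2020:* 90C25, 53C22

## 1. INTRODUCTION

The proximal point algorithm of Martinet [10] and Rockafellar [15] was carried over to Riemannian manifolds by Ferreira and Oliveira [7]. Let $M$ be a Hadamard manifold with distance $d$, and let $f:M\to\mathbb R$ be convex. Given $x_0\in M$ and positive numbers $\lambda_k$, the algorithm chooses

$$x_{k+1}\in\operatorname*{argmin}_{y\in M}\{f(y)+\lambda_k\rho_{x_k}(y)\},\qquad \rho_x(y)=\tfrac12d^2(x,y).\tag{1}$$

Theorems 5.1 and 6.1 of [7] assert that (1) determines a unique sequence, which is characterized by a subgradient inclusion. If $\sum 1/\lambda_k=+\infty$, then $f(x_k)\to\inf f$, and $\{x_k\}$ converges to a minimizer whenever $f$ has one.

The proof in [7] passes through projections, supporting subspaces, subgradients and the comparison law of cosines. The shortest proof we know is that of Bačák [1, 2]. It starts from the comparison inequality

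$$d^2(x,c(t))\le(1-t)d^2(x,c(0))+t\,d^2(x,c(1))-t(1-t)d^2(c(0),c(1))\tag{2}$$

for geodesics $c:[0,1]\to M$, and makes an infinitesimal variation of $x_{k+1}$. Both proofs arrive at the three-point inequality

$$\frac{2}{\lambda_k}\big(f(x_{k+1})-f(z)\big)\le d^2(x_k,z)-d^2(x_{k+1},z)-d^2(x_k,x_{k+1}),\tag{3}$$

and sum it over $k$. Ohta and Pálfia [13] obtain a version of (3) under weaker geometric hypotheses. Positive curvature is also allowed in [3], for bounded sequences under a Kurdyka–Łojasiewicz condition, and in [11], on uniquely geodesic manifolds of bounded curvature.

We use neither (2) nor (3). Let $z$ be a point at which $f$ is no larger than at any iterate. The argument consists of two observations.

* If $x_{k+1}$ were farther from $z$ than $x_k$ is, then sliding $x_{k+1}$ toward $z$ would lower the second term in (1) without raising the first. So the distance to $z$ never increases.
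* If $f(z)$ were at least $\delta>0$ below every $f(x_k)$, then sliding $x_k$ toward $z$ would show that step $k$ lowers $f$ by at least a fixed multiple of $\min\{1,1/\lambda_k\}$. These amounts have infinite sum, which is impossible.

The second observation needs no curvature hypothesis. The first needs only that geodesics issuing from a point spread apart. Section 2 derives this from the Jacobi equation, Section 3 shows that the algorithm is well defined, and Section 4 proves convergence. Section 5, which the main proof does not use, concerns the question at the end of [7] about other manifolds.

Several ingredients are borrowed. The shortening of curves by projection onto a ball is classical. Projection is used in the same way in the maximum principle for harmonic maps; see Kell [9], whose Lemma 14 is also close to our first observation. Bačák [1] likewise proves monotonicity of the distance separately, using angle comparison. The test point in the second observation is familiar from Euclidean complexity estimates, see Nesterov [12]. The choice of $z$ is customary for quasiconvex problems, see [14], and the last step is the usual Fejér argument, as in [7]. Our contribution is to combine these ideas so that (2) and (3) are no longer needed.

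## 2. BASIC CONCEPTS

All manifolds are finite dimensional, connected and complete. A *segment* is a minimizing geodesic $c:[0,1]\to M$. By the Hopf–Rinow theorem, any two points are joined by a segment and closed bounded sets are compact. A function $f:M\to\mathbb R$ is *convex* if it is convex along every geodesic. Such a function is continuous [16, Chapter 3].

A *Hadamard manifold* is a simply connected manifold of nonpositive sectional curvature. In the rest of this section $M$ is such a manifold. By the Cartan–Hadamard theorem each $\exp_z:T_zM\to M$ is a diffeomorphism, and $d(z,\exp_zv)=\|v\|$. This theorem, the Gauss lemma and the Jacobi equation can be found in [5].

For a smooth curve $v(t)$ in $T_zM$, put

$$\alpha(s,t)=\exp_z(sv(t)),\qquad T=\partial\alpha/\partial s,\qquad J=\partial\alpha/\partial t.$$

Dots denote derivatives in $t$, and primes denote covariant derivatives in $s$. We have $\|T\|=\|v\|$, and the Gauss lemma states that

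$$\langle T,J\rangle=s\langle v,\dot v\rangle.\tag{4}$$

For fixed $t$, the field $J$ vanishes at $s=0$ and satisfies the Jacobi equation $J''+R(J,T)T=0$. Hence

$$\langle J',J\rangle'=\|J'\|^2-\langle R(J,T)T,J\rangle\ge\|J'\|^2.$$

Unless $J(\cdot,t)$ vanishes identically, we have $J'(0,t)\neq0$, and therefore

$$\langle J',J\rangle>0\quad\text{for } s>0.\tag{5}$$

In either case $\|J(s,t)\|$ is nondecreasing in $s\ge0$.

**Lemma 2.1** *Let $z,x,p\in M$ satisfy $d(z,x)<d(z,p)$. Let $q$ be the point of the segment from $z$ to $p$ with $d(z,q)=d(z,x)$. Then $d(x,q)<d(x,p)$.*

*Proof* Put $a=d(z,x)$. If $a=0$, then $q=x\ne p$, so assume $a>0$. Let $c$ be the segment from $x$ to $p$, and let $t_0$ be the last time at which $d(z,c(t))=a$. On $[t_0,1]$ write $c(t)=\exp_z(r(t)v(t))$, with $\|v\|=1$ and $r\ge a$. By (4) and (5),

$$\|\dot c(t)\|^2=\dot r(t)^2+\|J(r(t),t)\|^2\ge\dot r(t)^2+\|J(a,t)\|^2.$$

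The curve $t\mapsto\exp_z(av(t))$ joins $c(t_0)$ to $q$ with speed $\|J(a,t)\|$. Since $r$ is not constant, it is strictly shorter than $c|_{[t_0,1]}$. Preceded by $c|_{[0,t_0]}$, it gives a path from $x$ to $q$ of length less than $d(x,p)$. ∎

The next standard fact is needed only for the uniqueness and the characterization of the iterates.

**Lemma 2.2** *The function $\rho_z$ is smooth and strictly convex, and $\operatorname{grad}\rho_z(y)=-\exp_y^{-1}z$.*

*Proof* Smoothness follows from $\rho_z=\frac12\|\exp_z^{-1}(\cdot)\|^2$. Let $c(t)=\exp_zv(t)$ be a nonconstant geodesic and put $h=\rho_z\circ c$. At $s=1$ we have $J=\dot c$ and $T=-\exp_{c(t)}^{-1}z$. By (4), $\dot h=\langle v,\dot v\rangle=\langle T,\dot c\rangle$, which gives the gradient. Since $\dot c$ is parallel and $DT/\partial t=J'$, we get $\ddot h=\langle J',J\rangle>0$ from (5). ∎

## 3. PROXIMAL POINT ALGORITHM

**Lemma 3.1** *Let $M$ be any complete Riemannian manifold, $f:M\to\mathbb R$ convex, $x\in M$ and $\lambda>0$. Then $f+\lambda\rho_x$ attains its minimum.*

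*Proof* Choose $C\ge0$ such that $f\ge f(x)-C$ on the closed unit ball about $x$. If $d(x,y)\ge1$, convexity along a segment from $x$ to $y$ gives $f(y)\ge f(x)-Cd(x,y)$. Thus the continuous function $f+\lambda\rho_x$ tends to $+\infty$ as $d(x,y)\to+\infty$, and its sublevel sets are compact. ∎

**Theorem 3.1** *Let $M$ be a Hadamard manifold and $f:M\to\mathbb R$ convex. For any $x_0\in M$ and positive $\lambda_k$, the rule (1) determines a unique sequence. Moreover, $x_{k+1}$ is the only point $p$ such that $\lambda_k\exp_p^{-1}x_k\in\partial f(p)$, that is,*

$$f(y)\ge f(p)+\lambda_k\langle\exp_p^{-1}x_k,\exp_p^{-1}y\rangle\quad\text{for all }y\in M.\tag{6}$$

*Proof* The function $F=f+\lambda_k\rho_{x_k}$ has a minimizer by Lemma 3.1, and only one by Lemma 2.2.

Let $c$ be the segment from $p$ to $y$, and put $h=\rho_{x_k}\circ c$. By Lemma 2.2, inequality (6) reads $f(y)-f(p)+\lambda_k\dot h(0)\ge0$. If it holds, then $F(y)\ge F(p)$, because $h(1)-h(0)\ge\dot h(0)$. Conversely, if $p$ minimizes $F$, then for $0<t\le1$,

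$$0\le\frac{F(c(t))-F(p)}{t}\le f(y)-f(p)+\lambda_k\frac{h(t)-h(0)}{t}.$$

Letting $t\to0$ gives (6). ∎

We include (6) because it is part of the statement in [7]. It is not used below.

## 4. CONVERGENCE OF THE PROXIMAL POINT ALGORITHM

Let $f:M\to\mathbb R$ be convex and let $\{x_k\}$ satisfy (1), so that

$$f(x_{k+1})+\frac{\lambda_k}{2}d^2(x_k,x_{k+1})\le f(y)+\frac{\lambda_k}{2}d^2(x_k,y)\quad\text{for all }y\in M.\tag{7}$$

The choice $y=x_k$ shows that $\{f(x_k)\}$ is nonincreasing. Put

$$\ell=\lim_{k\to\infty}f(x_k),\qquad f^*=\inf_Mf,\qquad U=\{z\in M: f(z)\le\ell\}.$$

Thus $-\infty\le f^*\le\ell$.

**Lemma 4.1** *If $M$ is a Hadamard manifold and $z\in U$, then $d(x_{k+1},z)\le d(x_k,z)$ for all $k$.*

*Proof* Otherwise, Lemma 2.1 gives a point $q$ on the segment from $z$ to $x_{k+1}$ with $d(x_k,q)<d(x_k,x_{k+1})$. Since $f(z)\le f(x_{k+1})$, convexity gives $f(q)\le f(x_{k+1})$. So $y=q$ violates (7). ∎

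**Lemma 4.2** *Let $M$ be any complete Riemannian manifold. If $\{x_k\}$ is bounded and $\sum1/\lambda_k=+\infty$, then $\ell=f^*$.*

*Proof* Otherwise, there is $z\in M$ with $\delta=\ell-f(z)>0$. Choose $D>0$ with $d(x_k,z)\le D$ for all $k$, and put $t_k=\min\{1,\delta/(\lambda_kD^2)\}$. In (7) take $y=c(t_k)$, where $c$ is a segment from $x_k$ to $z$. By convexity,

$$f(x_{k+1})\le f(x_k)-t_k\delta+\frac{\lambda_k}{2}t_k^2D^2\le f(x_k)-\frac{\delta}{2}\,t_k.$$

Since $\sum t_k=+\infty$, this gives $\ell=-\infty$, contrary to $\ell>f(z)$. ∎

**Theorem 4.1** *Let $M$ be a Hadamard manifold and $f:M\to\mathbb R$ convex. Let $\{x_k\}$ be generated by (1), with $\sum1/\lambda_k=+\infty$. Then $f(x_k)\to f^*$. If $f$ has a minimizer, then $\{x_k\}$ converges to a minimizer.*

*Proof* If $U$ is empty, then $f(z)>\ell\ge f^*$ for every $z$. Hence $\ell=f^*$ and $f$ has no minimizer.

If $U$ is nonempty, then $\{x_k\}$ is bounded by Lemma 4.1, and $\ell=f^*$ by Lemma 4.2. Let $x_*$ be a cluster point. By continuity $f(x_*)=\ell$, so $x_*$ is a minimizer and lies in $U$. By Lemma 4.1 the sequence $\{d(x_k,x_*)\}$ is nonincreasing. It has a subsequence tending to $0$, so $x_k\to x_*$. ∎

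This completes the proof of Theorems 5.1 and 6.1 of [7].

## 5. ARBITRARY COMPLETE MANIFOLDS

Now let $M$ be any complete Riemannian manifold. By Lemma 3.1 the step (1) can always be taken, though perhaps in more than one way. We allow any choice and keep the notation of Section 4. The following lemma replaces Lemma 4.1. A similar monotone product appears in the analysis of greedy approximation by DeVore and Temlyakov [6].

**Lemma 5.1** *If $z\in U$, then $d(x_k,x_{k+1})\le d(x_k,z)$ for all $k$, and the product $(f(x_k)-f(z))\,d(x_k,z)$ is nonincreasing.*

*Proof* Since $f(z)\le f(x_{k+1})$, the first claim follows from (7) with $y=z$. Write $d(x_k,x_{k+1})=t\,d(x_k,z)$ with $t\in[0,1]$. Take $y=c(t)$ in (7), where $c$ is a segment from $x_k$ to $z$. The distance terms cancel, and convexity gives

$$0\le f(x_{k+1})-f(z)\le(1-t)(f(x_k)-f(z)).$$

The triangle inequality gives $d(x_{k+1},z)\le(1+t)\,d(x_k,z)$. Multiplying the two inequalities proves the second claim. ∎

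**Theorem 5.1** *Let $M$ be a complete Riemannian manifold and $f:M\to\mathbb R$ convex. Let $\{x_k\}$ satisfy (1), with $\sum1/\lambda_k=+\infty$. Then $f(x_k)\to f^*$. If $\{x_k\}$ has a cluster point, then it converges to a minimizer. This is the case whenever the set of minimizers is nonempty and bounded.*

*Proof* Suppose that $\ell>f^*$, and choose $z$ with $f(z)<\ell$. Since $f(x_k)-f(z)\ge\ell-f(z)>0$, Lemma 5.1 shows that $\{x_k\}$ is bounded. This contradicts Lemma 4.2, so $\ell=f^*$.

Let $z$ be a cluster point. Then $f(z)=\ell$, so $z$ is a minimizer and lies in $U$. For unit vectors $v,w\in T_zM$, the Jacobi field along $\exp_z(sv)$ with $J(0)=0$ and $J'(0)=w$ has length $s\|(d\exp_z)_{sv}w\|$. The derivative of this length tends to $1$ as $s\to0^+$, uniformly in $v$ and $w$. Choose $\varepsilon>0$ so that all these lengths increase on $[0,2\varepsilon]$ and $2\varepsilon$ is less than the injectivity radius at $z$.

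If $d(x_k,z)<\varepsilon$, then by Lemma 5.1 a segment from $x_k$ to $x_{k+1}$ stays within distance $2\varepsilon$ of $z$. The proofs of Lemmas 2.1 and 4.1 therefore apply to this step, and give $d(x_{k+1},z)\le d(x_k,z)$. Thus $\{d(x_k,z)\}$ is eventually nonincreasing, and $x_k\to z$.

Finally, let $z$ be a minimizer, and suppose that all minimizers lie at distance less than $D$ from $z$. Assume that $d(x_k,z)\ge D$ for infinitely many $k$. For these $k$, let $y_k$ be the point at distance $D$ from $z$ on a segment from $z$ to $x_k$. Then $f(y_k)\le f(x_k)\to f^*$, so a cluster point of $\{y_k\}$ is a minimizer at distance $D$ from $z$. This is impossible. Hence $\{x_k\}$ is bounded and has a cluster point. ∎

## 6. FINAL REMARKS

The geometry used in Sections 2–4 is strictly weaker than (2). Nonpositive curvature entered only through (5) and the fact that $\exp_z$ is a diffeomorphism. Both hold on every complete simply connected manifold without focal points, so Theorems 3.1 and 4.1 hold there with the same proofs. Gulliver [8] constructed such manifolds with sectional curvatures of both signs, and on them (2) is false [4, Theorem II.1A.6].

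The approach through (3) gives more in other directions. It yields a rate for the values, and in [1] it yields weak convergence in complete CAT(0) spaces that need not be locally compact. Neither is part of the theorem of [7], and we have not pursued them. On a general complete manifold, Theorem 5.1 does not assert that the iterates are unique, or that they have a cluster point when the set of minimizers is unbounded.
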